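# LIST REPLICABLE LINEAR BANDITS: $d+1$ TRACES SUFFICE ON EVERY TAME ACTION SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit algorithm is $(\ell,\delta)$-list replicable if, on each instance, its whole sequence of actions lies in a fixed list of $\ell$ sequences with probability at least $1-\delta$. For $d$-dimensional linear bandits with infinitely many arms, Chen et al. (2025) reach regret near $\sqrt T$ with a list of size $(2d+1)^{O(\log\log T)}$. We determine the optimal list size for every compact *tame* action set. This class contains all compact semialgebraic sets, such as polytopes, ellipsoids and spectrahedra. If the action set has affine dimension $m\le d$, we prove:

1. For known horizon $T$, there is an $(m+1,\delta)$-list replicable algorithm with regret $C\sqrt{T\log T\log(\log T/\delta)}$. The constant $C$ depends on the action set, and we make no claim of computational efficiency.
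2. For $\delta<1/(2m+2)$, a list of size $m$ forces linear regret, provided the unknown parameter may point in any direction.

So on tame sets, regret near $\sqrt T$ needs no more traces than sublinear regret does. Tameness cannot simply be dropped. We construct a compact set in $\mathbb R^3$ on which every fixed list size forces regret $T^{1/2+\Omega(1)}$.

## 1 INTRODUCTION

An adaptive experiment chooses each treatment from noisy past outcomes, so repeating the experiment usually changes the treatments. List replicability limits this variation. In the form proposed for bandits by Chen et al. (2025), it asks that each environment have a short list of action sequences, called traces, which accounts for almost all runs.

For $k$ arms, Chen et al. show that near-optimal regret is compatible with a list whose size does not depend on the horizon. They also show that, for small $\delta$, sublinear regret requires $k$ traces. Their result for linear bandits is weaker. With $B$ batches, it gives $(2d+1)^{B-1}$ traces and regret exponent $\frac12+\frac1{2^{B+1}-2}$. Either the list grows with the horizon, or the regret is polynomially larger than $\sqrt T$.

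There is a natural reason to expect such a trade-off. A low-regret learner narrows down the unknown parameter in many stages. Each stage draws new decision boundaries, and a parameter close to a boundary produces an additional trace. With a continuum of arms, there is always something left to refine. We therefore ask: *with infinitely many arms, can regret near $\sqrt T$ be achieved with as few traces as are needed to learn at all?*

The answer is yes for every action set defined by polynomial inequalities, and more generally for every tame set. The boundaries can be arranged so that no parameter is close to more than $d$ of them *over all stages together*.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Euclidean norm is $|\cdot|$. For a compact set $\mathcal A\subset\mathbb R^d$ and $\theta\in\mathbb R^d$, the gap of an arm $a$ is $\Delta_\theta(a)=\max_{a'\in\mathcal A}\langle a'-a,\theta\rangle$. We fix an optimal arm $a_\theta$ for each $\theta$.

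**Assumption 2.1.** *The learner knows a compact action set $\mathcal A\subset\mathbb R^d$ and the horizon $T$. The unknown parameter $\theta$ is any vector whose gaps are at most $1$. Playing $a_t$ yields $\langle a_t,\theta\rangle+\eta_t$, where $\eta_t$ is mean-zero and $1$-sub-Gaussian conditionally on the past and on $a_t$.*

Let $V=\operatorname{span}(\mathcal A-\mathcal A)$, and let $m=\dim V\ge1$ be the affine dimension of $\mathcal A$. The $k$-armed bandit has $m=k-1$. Gaps and differences of mean rewards depend only on the projection of $\theta$ onto $V$. In Section 5 we therefore take $\theta$ in the compact set
$$\Theta=\{\theta\in V:\max_a\Delta_\theta(a)\le1\}.$$

**Definition 2.2** (List replicability; Chen et al., 2025). *The trace of a run is $(a_1,\dots,a_T)$. An algorithm is $(\ell,\delta)$-list replicable if every instance has a set of at most $\ell$ traces whose total probability is at least $1-\delta$.*

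**Definition 2.3** (Regret). *The regret of a trace is $R_T=\sum_{t\le T}\Delta_\theta(a_t)$.*

**Definition 2.4** (Tame sets). *An o-minimal structure on the real field is a collection of subsets of the spaces $\mathbb R^n$, called definable, with the following properties. It contains all semialgebraic sets. It is closed under Boolean operations, products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A set is tame if it is definable in some such structure.*

Finite sets, polytopes, ellipsoids, spectrahedra, and the sets of sparse unit vectors or low-rank unit matrices are semialgebraic, hence tame. By Wilkie (1996), definitions may also use the exponential function. This covers all $\ell_p$ balls, and the image of a box under a neural network with ReLU or sigmoid units.

A function or a family is definable if its graph is. We use four standard facts (van den Dries, 1998, Chapters 1, 3, 4, 6 and 7).

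- **(T1)** Anything described by a first-order formula in definable sets is definable.
- **(T2)** A definable family of nonempty sets has a definable choice function.
- **(T3)** For a definable family of real functions on subsets of $\mathbb R$, there is an integer $N$ with the following property. The domain of each member $\psi$ splits into at most $N$ points and open intervals, and on each interval $\psi$ is $C^3$ and $\psi'',\psi'''$ have constant sign.
- **(T4)** A nonempty definable set $X$ has a dimension in $\{0,1,\dots\}$, which is the usual one for linear subspaces. If $F:X\to\mathbb R$ is definable, then all but finitely many level sets of $F$ are empty or have dimension less than $\dim X$.

## 3 OUR CONTRIBUTIONS

In Section 5 we prove our main result. Every compact tame action set has an $(m+1,\delta)$-list replicable algorithm with regret $C_{\mathcal A}\sqrt{T\log T\log(\log T/\delta)}$. The list size does not depend on $T$, on $\delta$ or on the number of arms. For semialgebraic sets in fixed dimension, $C_{\mathcal A}$ is polynomial in the number and degree of the defining inequalities.

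In Section 6 we show that $m+1$ is optimal for each action set individually, when $\delta<1/(2m+2)$. This holds even if only sublinear regret is required.

In Section 7 we show that some hypothesis on $\mathcal A$ is needed, already in $\mathbb R^3$. The same example shows that for $k$-point subsets of $\mathbb R^3$, the worst-case constant $C_{\mathcal A}$ must grow polynomially with $k$.

## 4 RELATED WORK

List replicability was introduced by Dixon et al. (2023) and Chase et al. (2023). Dixon et al. show that $d+1$ is the optimal list size for one estimate of $d$ coin biases. Chen et al. (2026) determine the sample cost of that task up to logarithmic factors. Blondal et al. (2026) prove additive list bounds for joins of concept classes. These results concern a single final output, whereas a bandit algorithm commits to early decisions before it has the data for later ones. Zhang et al. (2025) obtain polynomial-size lists of traces in tabular PAC reinforcement learning.

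Another line of work follows Impagliazzo et al. (2022) and asks that two runs with a shared seed agree. For bandits, see Esfandiari et al. (2023), Komiyama et al. (2024) and Deb and Banerjee (2026). This requirement does not bound the number of traces over different seeds.

The closest work is Chen et al. (2025). Their linear bandit algorithm handles every compact action set and has regret polynomial in $d$. Ours requires tameness, has an extra factor $\sqrt{\log T}$, and has a constant that in our proof is at least exponential in $m$. In return, the list size is exactly optimal. Our Section 6 extends their Sperner-based lower bound from $k$ independent arms to arbitrary action sets.

We borrow several ideas. Exploration uses the barycentric spanners of Awerbuch and Kleinberg (2008). Lemma 5.4 is in the spirit of the Sard theorem of Ioffe (2007) for tame maps, but it needs a non-Euclidean metric and constants that are uniform over scales. Its proof uses derivative bounds in the style of Yomdin (1987) and the square-root inequality of Glaeser (1963). Section 7 uses a sum over scales as in Assouad (1983). Kovalev et al. (2007) study related questions about monotone maps and fractal sets.

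## 5 LINEAR BANDITS: UPPER BOUND

Throughout this section $\mathcal A$ is compact and tame. We first describe what the learner can measure cheaply. We then construct the decision boundaries and give the algorithm.

### 5.1 A FAMILY OF METRICS

For $r\ge0$ and $\theta,\theta'\in V$, define
$$D_r(\theta,\theta')=\max_{a\in\mathcal A}\Big|\sqrt{r^2+\Delta_\theta(a)}-\sqrt{r^2+\Delta_{\theta'}(a)}\Big|.$$
Each $D_r$ is a metric on $V$, and the family is definable by (T1). The map $x\mapsto\sqrt{r^2+x^2}$ is $1$-Lipschitz and lies between $x$ and $x+r$ for $x\ge0$. This gives the first two inequalities below, and taking $a=a_z$ gives the third:
$$D_r\le D_0\le D_r+r,\qquad \Delta_\theta(a_z)\le D_0(\theta,z)^2. \tag{1}$$
So the learner wants to locate $\theta$ to within about $T^{-1/4}$ in $D_0$.

Fix $z\in V$ and $r>0$, and put
$$w(a)=\sqrt{r^2+\Delta_z(a)},\qquad \|v\|_{z,r}=\max_{a\in\mathcal A}\frac{|\langle a-a_z,v\rangle|}{w(a)},$$
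$$U(z,r)=\{\theta\in V:D_0(\theta,z)\le8r\}.$$
Choose arms $a^1,\dots,a^m$ that maximize the volume spanned by the vectors $e_i=(a^i-a_z)/w(a^i)$. We call them the *spanner* of $(z,r)$. By Cramer's rule, every arm satisfies
$$a-a_z=w(a)\sum_{i=1}^m\alpha_ie_i\quad\text{for some }\alpha_i\in[-1,1]. \tag{2}$$
In particular, $\|v\|_{z,r}\le m\max_i|\langle e_i,v\rangle|$.

**Lemma 5.1.** *For all $\theta,\theta'\in U(z,r)$,*
$$\tfrac1{45}\|\theta-\theta'\|_{z,r}\le D_r(\theta,\theta')\le45\|\theta-\theta'\|_{z,r}.$$
*Hence $U(z,r)$ is compact. Any subset of it with pairwise $D_r$-distances at least $r$ has at most $M$ points, where $M$ depends only on $m$.*

The proof is in Appendix A.1. We will see that a learner who knows $\theta\in U(z,r)$ can estimate $\theta$ to accuracy $\epsilon$ in $D_r$ at regret about $\epsilon^{-2}$, whatever $r$ is. Accuracy $T^{-1/4}$ is thus affordable at every scale. The difficulty is that this accuracy holds in $D_r$, which can be much weaker than $D_0$.

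### 5.2 DECISION BOUNDARIES IN GENERAL POSITION

Let $r_b=2^{-b}$. For $b\ge1$, let $Z_b$ be a maximal subset of $\Theta$ with pairwise $D_{r_b}$-distances at least $r_b$. It is finite, and every point of $\Theta$ is within $r_b$ of it in $D_{r_b}$.

A *test of level $b$* is a pair $q=(b,z_q)$ with $z_q\in Z_b$. It compares
$$F_q(\theta)=D_{r_b}(\theta,z_q)$$
with a threshold $c_q\in[r_b,2r_b]$. The *margin* of $q$ at $\theta$ is $|F_q(\theta)-c_q|$. Order the tests by level, and arbitrarily within each level. For $q$ of level $b$, let $\mathcal N(q)$ be the set of earlier tests whose margin at $z_q$ is at most $5r_b$.

**Observation 5.2.** *Let $q$ have level $b$, and let $q'$ be an earlier test. If both have margin at most $r_b$ at some $\theta$, then $q'\in\mathcal N(q)$.*

Indeed, $F_q(\theta)\le3r_b$, so $D_0(\theta,z_q)\le4r_b$ by (1). Also, $F_{q'}$ is $1$-Lipschitz for $D_0$.

**Theorem 5.3.** *There are constants $K\ge1$ and $n$, depending only on $\mathcal A$, and thresholds $c_q$ such that:*

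*(a) for every $\theta\in V$ and $b\ge1$, at most $m$ tests of level at most $b$ have margin at most $r_b/K$ at $\theta$;*

*(b) $|\mathcal N(q)|\le n$ for every test $q$.*

The proof rests on the following lemma. For most thresholds, a point that appears close to a boundary in the weak metric $D_r$ is also close to it in the strong metric $D_0$.

Call $X\subseteq V$ a *stratum* if it is an intersection of at most $m$ sets of the form $\{\theta:D_{r'}(\theta,z')=c'\}$. The empty intersection $V$ is included. Let $F=D_r(\cdot,z)$ and $L\ge1$. We say that $c$ is *$L$-regular* for $(X,z,r)$ if, for every $\theta\in X$ with $|F(\theta)-c|\le r/L$, there is $\theta'\in X$ with
$$F(\theta')=c\quad\text{and}\quad D_0(\theta,\theta')\le L\,|F(\theta)-c|.$$

**Lemma 5.4.** *There is $C_1\ge1$, depending only on $\mathcal A$, with the following property. For every stratum $X$ and all $z\in V$, $r>0$ and $L\ge1$, the values $c\in[r,2r]$ that are not $L$-regular for $(X,z,r)$ form a set of measure at most $C_1r/L$.*

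The idea is that an interval of irregular values would yield a tame curve of witnesses. Along most of this curve, the gaps are nonnegative functions with controlled second derivatives, so their square roots are Lipschitz. A witness can then slide along the curve to the required level set at small $D_0$-cost, which is a contradiction. The full proof is in Appendix A.1.

*Proof of Theorem 5.3.* For $L\ge1$, set
$$K=(1+L)^{m+1},\qquad j=\lceil\log_2(5K)\rceil,\qquad n=m+jM.$$
Since $n$ is logarithmic in $L$, we can fix $L$ with $(n+1)^mC_1<L$. For a set $I$ of tests, let $X_I=\{\theta\in V:F_q(\theta)=c_q\text{ for all }q\in I\}$. We choose the thresholds in order, so that each test $q$, of level $b$, satisfies:

> $(*)$ For every $I\subseteq\mathcal N(q)$ with $|I|\le m$ and $X_I\ne\emptyset$, the value $c_q$ is $L$-regular for $(X_I,z_q,r_b)$, and $X_{I\cup\{q\}}$ is empty or has dimension less than $\dim X_I$.

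*Step 1: if $(*)$ holds for all tests of level at most $b$, then (a) holds for $b$.* Suppose that tests $q_1<\dots<q_{m+1}$ of level at most $b$ have margin at most $\mu=r_b/K$ at $\theta$. Let $I_i=\{q_1,\dots,q_i\}$. By Observation 5.2, $I_{i-1}\subseteq\mathcal N(q_i)$. Starting from $\theta_0=\theta$, we construct $\theta_i\in X_{I_i}$ with
$$\mu+D_0(\theta,\theta_i)\le(1+L)^i\mu .$$
Given $\theta_{i-1}$, the margin of $q_i$ at $\theta_{i-1}$ is at most $(1+L)^{i-1}\mu\le r_b/L$. Regularity gives $\theta_i\in X_{I_i}$ with $D_0(\theta_{i-1},\theta_i)\le L(1+L)^{i-1}\mu$, as required.

So $X_{I_0},\dots,X_{I_{m+1}}$ are all nonempty. By $(*)$, their dimensions strictly decrease from $m$. This is impossible.

*Step 2: the construction can continue.* Let $q$ have level $b$, and suppose that all earlier tests satisfy $(*)$. Since $5r_b\le r_{b-j}/K$, Step 1 shows that $\mathcal N(q)$ has at most $m$ tests of level at most $b-j$.

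If $q'\in\mathcal N(q)$ has level $b'>b-j$, then $F_{q'}(z_q)\le7r_{b'}$, so $z_{q'}\in U(z_q,r_{b'})$. By Lemma 5.1, there are at most $M$ such tests on each of these levels. Hence $|\mathcal N(q)|\le n$.

Condition $(*)$ therefore involves at most $(n+1)^m$ sets $I$. By Lemma 5.4 and (T4), they exclude a set of thresholds of measure at most $(n+1)^mC_1r_b/L<r_b$. Some $c_q\in[r_b,2r_b]$ remains. $\square$

### 5.3 AN $(m+1,\delta)$-LIST REPLICABLE ALGORITHM

Theorem 5.3 leaves at most $m$ uncertain tests, which would give $2^m$ traces. To reach $m+1$, we shift each threshold slightly, by an amount that depends on the earlier answers. Then a test can be uncertain for only one of the possible histories.

Let $Q=(n+1)^m$. For each test $q$, fix a coloring $\chi_q:\{0,1\}^{\mathcal N(q)}\to[Q]$ in which distinct vectors at Hamming distance at most $m$ get different colors. Greedy coloring works, because a Hamming ball of radius $m$ has at most $Q$ points.

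---

**Algorithm 1:** $(m+1,\delta)$-List Replicable Algorithm for Tame Action Sets

**Input:** action set $\mathcal A$, horizon $T$, failure probability $\delta$.

Let $\Lambda=\ln T\cdot\ln(\ln T/\delta)$, and let $B$ be the least positive integer with $4^B\ge\sqrt{T/\Lambda}$. Set
$$\epsilon=\frac{r_B}{(3Q+1)K},\qquad S=\Big(\frac{180m}{\epsilon}\Big)^2\ln\frac{2mB}\delta,\qquad z_0=0.$$

**For** $b=1,\dots,B$:

1. Let $z=z_{b-1}$, and take $w$, $a^i$, $e_i$ from the spanner of $(z,r_b)$.
2. For $i=1,\dots,m$, play $a^i$ and then $a_z$, each $\lceil S/w(a^i)^2\rceil$ times. Let $Y_i$ be the first empirical mean minus the second, divided by $w(a^i)$.
3. Let $\hat\theta_b$ minimize $\max_i|Y_i-\langle e_i,\theta'\rangle|$ over $\theta'\in U(z,r_b)$.
4. For each test $q$ of level $b$, in order, set $\sigma_q=1$ if $F_q(\hat\theta_b)\le c_q+3\epsilon\,\chi_q(\sigma|_{\mathcal N(q)})$. Otherwise set $\sigma_q=0$.
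5. Let $z_b=z_q$ for the first $q$ of level $b$ with $\sigma_q=1$. If there is none, let $z_b=z$.

Play $a_{z_B}$ in all remaining rounds. Stop as soon as $T$ arms have been played.

---

#### 5.3.1 ANALYSIS

**Theorem 5.5** (Main theorem). *Let $\mathcal A\subset\mathbb R^d$ be compact and tame, with affine dimension $m$. There is a constant $C_{\mathcal A}$ such that the following holds under Assumption 2.1, for all $T\ge16$ and $\delta\in(0,1)$. Algorithm 1 is $(m+1,\delta)$-list replicable, and with probability at least $1-\delta$,*
$$R_T\le C_{\mathcal A}\sqrt{T\,\ln T\,\ln\frac{\ln T}{\delta}}.$$
*If $\mathcal A$ is a Boolean combination of at most $s$ polynomial inequalities of degree at most $s$, then $C_{\mathcal A}\le(2s)^{O_d(1)}$.*

*Proof.* We analyze the run as if all $B$ batches were completed. Stopping at time $T$ increases neither the regret nor the number of traces.

*Accuracy.* Let $E$ be the event that, for every $b\in[B]$,
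$$D_{r_b}(\hat\theta_b,\theta)\le\epsilon\quad\text{and}\quad D_0(\theta,z_b)\le4r_b. \tag{3}$$
The second inequality holds for $b=0$, since all gaps are at most $1$. Suppose that it holds for $b-1$, so that $\theta\in U(z_{b-1},r_b)$.

Given the past, each $Y_i-\langle e_i,\theta\rangle$ is sub-Gaussian with variance proxy $2/S$. With probability at least $1-\delta/B$, all $m$ errors are at most $\epsilon/(90m)$ in absolute value. Step 3 then gives $\max_i|\langle e_i,\hat\theta_b-\theta\rangle|\le\epsilon/(45m)$. The first inequality of (3) follows from (2) and Lemma 5.1.

Consequently $|F_q(\hat\theta_b)-F_q(\theta)|\le\epsilon$ for every test $q$ of level $b$. Some such test has $F_q(\theta)\le r_b$, and it is answered $1$. Any test answered $1$ has $F_q(\theta)\le2r_b+(3Q+1)\epsilon\le3r_b$. By (1), the second inequality of (3) holds as well. Thus $\Pr[E]\ge1-\delta$.

*List size.* Consider strings of answers to an initial segment of the tests of level at most $B$. Call such a string *feasible* if Step 4 can produce it when each $F_q(\hat\theta_b)$ is replaced by some number within $\epsilon$ of $F_q(\theta)$. Feasibility depends only on the instance. On $E$ the algorithm's answers are feasible, and they determine its trace. So it suffices to count complete feasible strings.

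Call a test *critical* if its margin at $\theta$ is at most $r_B/K=(3Q+1)\epsilon$. By Theorem 5.3(a), at most $m$ tests are critical. A noncritical test has the same answer in every feasible string, whichever color is used.

Now let $q$ be critical, and take two distinct feasible strings that end just before $q$. They differ only at critical tests, and these lie in $\mathcal N(q)$ by Observation 5.2. So the two strings get different colors, and their thresholds for $q$ differ by at least $3\epsilon$. A string has two feasible extensions only if its threshold is within $\epsilon$ of $F_q(\theta)$. This can hold for at most one string.

The number of feasible strings therefore grows by at most one at each critical test, and does not change at any other test. It ends at no more than $m+1$.

*Regret.* On $E$, both arms used for index $i$ in Step 2 have gap at most $\min\{1,81w(a^i)^2\}$. Each batch therefore costs at most $2m(81S+1)$. By (1) and (3), the final arm has gap at most $16\cdot4^{-B}$. Hence
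$$R_T\le2mB(81S+1)+16\,T\,4^{-B}.$$
If $\Lambda>T$, the claimed bound follows from $R_T\le T$. Otherwise $4^B\le4\sqrt{T/\Lambda}$ and $B\le\ln T$, so $R_T=O_m(K^2Q^2)\sqrt{T\Lambda}$.

The bound on $C_{\mathcal A}$ for semialgebraic sets is proved at the end of Appendix A.1. $\square$

**Remark 5.6.** Any $k$ arms in $\mathbb R^d$ admit list size $d+1$ with $C_{\mathcal A}\le(2k)^{O_d(1)}$. This bound does not depend on the positions of the arms or on their gaps.

## 6 LINEAR BANDITS: LOWER BOUND

In this section and the next, the noise is independent standard Gaussian, and algorithms may be randomized. For a sequence of arms $\tau=(a_1,\dots,a_t)$, let $P_\theta(\tau)$ be the probability that the trace begins with $\tau$.

This event occurs exactly when the algorithm, fed the rewards $\langle a_i,\theta\rangle+\eta_i$, plays $\tau$. It is thus a fixed randomized test applied to a Gaussian vector. Pinsker's inequality gives
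$$|P_\theta(\tau)-P_{\theta'}(\tau)|\le\tfrac12\Big(\sum_{i\le t}\langle a_i,\theta-\theta'\rangle^2\Big)^{1/2}. \tag{4}$$

**Theorem 6.1.** *Let $\mathcal A$ be any compact set of affine dimension $m\ge1$. There is $c_{\mathcal A}>0$ such that, for all $T$ and all $\delta<1/(2m+2)$, no $(m,\delta)$-list replicable algorithm has $R_T\le c_{\mathcal A}T$ with probability at least $1-\delta$ on every instance of Assumption 2.1.*

*Proof.* Choose $\rho>0$ such that the ball $\mathbb B=\{\theta\in V:|\theta|\le\rho\}$ lies in $\Theta$. Choose a point $o$ and $\lambda>0$ such that $o+v\in\operatorname{conv}\mathcal A$ for all $v\in V$ with $|v|\le2\lambda$. Put $c_{\mathcal A}=\rho\lambda/2$, and suppose that such an algorithm exists.

For a trace $\tau$, let $O_\tau$ be the set of $\theta\in\mathbb B$ at which $P_\theta(\tau)>1/(m+1)$ and $\tau$ has regret less than $\rho\lambda T$. These sets are open in $\mathbb B$ by (4). Each point lies in at most $m$ of them. They cover $\mathbb B$, because at every $\theta$ some listed trace of regret at most $c_{\mathcal A}T$ has probability at least $(1-2\delta)/m>1/(m+1)$.

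Take a finite subcover and a subordinate partition of unity $(\varphi_\tau)$. Let $\bar a_\tau$ be the average arm of $\tau$, and define the continuous map
$$g:\mathbb B\to V,\qquad g(\theta)=\sum_\tau\varphi_\tau(\theta)(\bar a_\tau-o).$$
Its image lies in finitely many simplices of dimension at most $m-1$.

If $|\theta|=\rho$ and $\theta\in O_\tau$, then
$$\langle\bar a_\tau-o,\theta\rangle>\max_{a\in\mathcal A}\langle a-o,\theta\rangle-\rho\lambda\ge\rho\lambda.$$
So for every $v\in V$ with $|v|\le\lambda$, the field $g-v$ points strictly outward on the boundary of $\mathbb B$. By Brouwer's theorem it has a zero. The image of $g$ thus contains an $m$-dimensional ball, which is a contradiction. $\square$

**Remark 6.2.** These instances may have negative means. If $0$ is not in the affine hull of $\mathcal A$, there is a vector $u$ with $\langle a,u\rangle=1$ on $\mathcal A$. Using the parameters $\theta+u/2$ with $\rho$ small then gives the same bound with all means in $[0,1]$.

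## 7 ACTION SETS THAT ARE NOT TAME

**Theorem 7.1.** *There is a compact set $\mathcal A_*\subset\mathbb R^3$ with the following property. For every $\ell$ there is $\xi>0$ such that, for all large $T$, no $(\ell,1/3)$-list replicable algorithm on $\mathcal A_*$ has $R_T\le T^{1/2+\xi}$ with probability at least $2/3$ on every instance. The same holds for a subset of $\mathcal A_*$ with $T$ arms.*

Taking $\ell=4$ and $k=T$ shows that the polynomial dependence on $k$ in Remark 5.6 is necessary.

Let $\Gamma\subset\mathbb R^2$ be the Koch curve, with its standard parametrization $\kappa:[0,1]\to\Gamma$. We use two classical properties. For each $j\ge0$, the curve is a chain of $4^j$ similar copies of itself, each with diameter and endpoint distance $3^{-j}$. Also, $|\kappa(s)-\kappa(s')|$ is within constant factors of $|s-s'|^{\log_43}$. In this section and Appendix A.2, $c$ and $C$ denote positive absolute constants.

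**Lemma 7.2.** *There are $\gamma\in(0,1/2]$ and continuous maps $h:\Gamma\to\mathbb R$ and $v:\Gamma\to\mathbb R^2$ such that, with $H(x,y)=h(x)-h(y)-\langle v(y),x-y\rangle$,*
$$c|x-y|^{2-\gamma}\le H(x,y)\le C|x-y|^{2-\gamma},\qquad|v(x)-v(y)|\le C|x-y|^{1-\gamma}.$$

The proof is in Appendix A.2. Add a constant to $h$ so that $h\ge1+\max H$. For $x,y\in\Gamma$, define
$$a(y)=\big(v(y),\,h(y)-\langle v(y),y\rangle\big),\qquad\theta(x)=\frac{(x,1)}{h(x)},\qquad\mathcal A_*=a(\Gamma).$$
Under $\theta(x)$, the arm $a(y)$ has mean $1-\Delta(x,y)\in[0,1]$, where $\Delta(x,y)=H(x,y)/h(x)$ is its gap.

Put $p=2-\gamma$. By Lemma 7.2, $h$ is Lipschitz. We also have the identity
$$H(x',y)-H(x,y)=H(x',x)+\langle v(x)-v(y),x'-x\rangle.$$
Hence, for some absolute $c_0>0$,
$$\Delta(x,y)\ge c_0|x-y|^p,\qquad|\Delta(x,y)-\Delta(x',y)|\le C|x-x'|\big(|x-y|+|x-x'|\big)^{1-\gamma}. \tag{5}$$

*Proof of Theorem 7.1.* We identify arms and parameters with points of $\Gamma$, and write $P_x$ for $P_{\theta(x)}$. Put
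$$B=9\ell,\qquad\omega=\gamma/2,\qquad\xi=\omega^B/8,\qquad R=T^{1/2+\xi},\qquad W=R\ln T.$$
We show that even regret $2R$ is unattainable. Let $t_0=0$, and for $b\in[B]$ let
$$\rho_b=W^{-(1-\omega^b)/p},\qquad t_b=\lceil2R/(c_0\rho_b^p)\rceil .$$
As $T\to\infty$, both $\rho_1$ and the ratios $\rho_{b+1}/\rho_b$ tend to $0$. Also $t_B=O(T^{1-\omega^B/4}\ln T)$. So $t_1<\dots<t_B\le T$ for large $T$.

For $\sigma=(y_1,\dots,y_t)$, let $\operatorname{dist}(x,\sigma)=(\frac1t\sum_i|x-y_i|^p)^{1/p}$. Minkowski's inequality gives
$$|\operatorname{dist}(x,\sigma)-\operatorname{dist}(x',\sigma)|\le|x-x'|\le\operatorname{dist}(x,\sigma)+\operatorname{dist}(x',\sigma).$$
By (5), if a trace has regret at most $2R$ at $x$, then its prefix of length $t_b$ has $\operatorname{dist}$ at most $\rho_b$ from $x$.

*Stability.* Let $b\ge2$, and let $\sigma$ have length $t_{b-1}$. Suppose that $\operatorname{dist}(x,\sigma)\le2\rho_{b-1}$ and $|x-x'|\le12\rho_b$. Apply (4), (5) and the power mean inequality, noting that $2(1-\gamma)\le p$. For large $T$,
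$$|P_x(\sigma)-P_{x'}(\sigma)|\le C\rho_b\sqrt{t_{b-1}}\,\rho_{b-1}^{1-\gamma}\le C\sqrt R\,\rho_b\,\rho_{b-1}^{-\omega}=C\sqrt{R/W}\le B^{-2}. \tag{6}$$

*Splitting.* We construct points $x_0,\dots,x_B$, with $x_0$ arbitrary. The empty sequence is *live* at stage $0$. A sequence $\tau$ of length $t_b$ is live at stage $b$ if it extends a live sequence of stage $b-1$ and $\operatorname{dist}(x_b,\tau)<2\rho_b$. Its weight is $\pi(\tau)=P_{x_b}(\tau)$.

Given $x_{b-1}$, let $\sigma^*$ be a heaviest live sequence of stage $b-1$. If none has positive weight, simply take $x_b=x_{b-1}$. Otherwise choose a copy $\Gamma'\subseteq\Gamma$ that contains $x_{b-1}$ and has diameter in $[4\rho_b,12\rho_b)$. For each extension $\tau$ of $\sigma^*$ to length $t_b$, consider the relatively open set
$$\{x\in\Gamma':\operatorname{dist}(x,\tau)<2\rho_b,\ P_x(\tau)>P_x(\sigma^*)/2\}.$$
These sets are pairwise disjoint, and none contains both endpoints of $\Gamma'$. Since $\Gamma'$ is connected, they do not cover it. Let $x_b$ be an uncovered point.

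*Potential.* Put $\beta_b=1/B+b/B^2$. Let $\Phi_b=\sum_\tau(\pi(\tau)-\beta_b)_+$, summed over the live sequences of stage $b$.

By (6), the live extensions of a live sequence $\sigma$ have total weight at most $\pi(\sigma)+B^{-2}$. For the empty sequence this is trivial. They therefore contribute at most $(\pi(\sigma)-\beta_{b-1})_+$ to $\Phi_b$.

Each live extension of $\sigma^*$ has weight at most half of $\pi(\sigma^*)+B^{-2}$. Whether one or several of them exceed $\beta_b$, their contribution is at most
$$(\pi(\sigma^*)+B^{-2}-2\beta_b)_+\le(\pi(\sigma^*)-\beta_{b-1}-1/B)_+ .$$

Suppose that a live sequence of stage $B$ has weight at least $3/B$. Its prefix at stage $b-1$ then has weight at least $\beta_{b-1}+1/B$, and so does $\sigma^*$. The potential drops by at least $1/B$ at each of the $B$ stages. This contradicts $\Phi_0<1$.

*Conclusion.* For large $T$, we have $|x_B-x_b|<\rho_b$ for all $b\in[B]$. So if a trace has regret at most $2R$ at $x_B$, its prefixes of lengths $t_1,\dots,t_B$ are all live. Its probability is therefore less than $3/B=1/(3\ell)$. But the two guarantees would give $\ell$ such traces a total probability of at least $1/3$.

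Finally, consider the arms $a(\kappa(i/T))$ for $i\in[T]$. At any $x$, the best of them has gap $O(T^{-p\log_43})=O(1/T)$. Regret $R$ on this subset thus implies regret at most $2R$ on $\mathcal A_*$. $\square$

## 8 CONCLUSION

On every compact tame action set, and for small $\delta$, the optimal list size for regret near $\sqrt T$ is the affine dimension plus one. Three questions remain open. Can the factor $\sqrt{\log T}$ be removed at this list size? For which action sets can the regret and the running time both be polynomial in $d$? Which geometric property exactly characterizes the action sets that admit a bounded list?

## A APPENDIX

### A.1 PROOFS OF SECTION 5

*Proof of Lemma 5.1.* Let $w_\theta(a)=\sqrt{r^2+\Delta_\theta(a)}$. For $\theta\in U(z,r)$ we have $|w_\theta-w|\le8r$, and both functions are at least $r$. So $w/9\le w_\theta\le9w$. Put
$$G=\max_a\frac{|\Delta_\theta(a)-\Delta_{\theta'}(a)|}{w(a)}.$$
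Since $w_\theta-w_{\theta'}=(\Delta_\theta-\Delta_{\theta'})/(w_\theta+w_{\theta'})$, we get $G/18\le D_r(\theta,\theta')\le9G/2$.

Write $v=\theta-\theta'$. We have $w(a_\theta)\le9r\le9w(a)$ for every arm $a$. Therefore
$$\Delta_\theta(a)-\Delta_{\theta'}(a)\le\langle a_\theta-a,v\rangle\le\big(w(a_\theta)+w(a)\big)\|v\|_{z,r}\le10\,w(a)\|v\|_{z,r}.$$
By symmetry, $G\le10\|v\|_{z,r}$. Conversely,
$$\langle a-a_z,v\rangle=(\Delta_\theta-\Delta_{\theta'})(a_z)-(\Delta_\theta-\Delta_{\theta'})(a),$$
and $w(a_z)=r\le w(a)$. So $\|v\|_{z,r}\le2G$. This proves both inequalities.

The closed set $U(z,r)$ lies in the $\|\cdot\|_{z,r}$-ball of radius $360r$ about $z$. Points of it that are $r$-separated in $D_r$ are $r/45$-separated in this norm. Comparing volumes in $V$ gives $M=2^{O(m)}$. $\square$

*Proof of Lemma 5.4.* In this proof, $C$ denotes constants that depend only on $m$. Take $w$ and $e_1,\dots,e_m$ from the spanner of $(z,r)$.

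*Step 1: a curve of witnesses.* Let $\mathcal B\subseteq[r,2r]$ be the set of values that are not $L$-regular. By (T1) and (T2), we can choose for each $c\in\mathcal B$ a witness $\theta(c)\in X$ to this failure, definably in $c$ and in all the other parameters. Since $F(\theta(c))\le3r$, we have $D_0(\theta(c),z)\le4r$. On $\mathcal B$, define
$$g(c)=F(\theta(c))-c,\qquad u(c)=\Delta_{\theta(c)}(a_z),\qquad v_i(c)=\langle e_i,\theta(c)-z\rangle .$$
By the choice of witnesses, (1) and Lemma 5.1,
$$|g|\le r/L,\qquad0\le u\le16r^2,\qquad|v_i|\le Cr.$$

These functions belong to definable families that are determined by $\mathcal A$ alone. The parameters of the families are $z,r,L,a_z,e_1,\dots,e_m$ and the boundedly many numbers describing $X$. By (T3), $\mathcal B$ is a union of finitely many points and at most $N=N(\mathcal A)$ open intervals. On each interval, all $m+2$ functions are $C^3$ with monotone first and second derivatives.

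Let $\lambda=C_2r/L$, where $C_2\ge4$ will depend only on $m$. We show that each interval has length at most $8\lambda$. This proves the lemma with $C_1=8NC_2$.

Suppose instead that an interval $J$ is longer. Let $J_i$ be the set of its points at distance more than $i\lambda$ from both endpoints. A monotone derivative lies between the backward and forward difference quotients. So if $\psi$ is one of our functions and $|\psi|\le A$, then
$$|\psi'|\le2A/\lambda\ \text{ on }J_1,\qquad|\psi''|\le4A/\lambda^2\ \text{ on }J_2. \tag{7}$$

*Step 2: the curve is Lipschitz in $D_0$.* Fix an arm $a$, and let $f(c)=\Delta_{\theta(c)}(a)\ge0$. By linearity of the rewards and (2),
$$f(c)=u(c)+\Delta_z(a)-w(a)\sum_i\alpha_iv_i(c),\qquad|\alpha_i|\le1.$$
Since $r\le w(a)$, the bounds (7) give, on $J_2$,
$$|f'|\le Cr\,w(a)/\lambda,\qquad|f''|\le Cr\,w(a)/\lambda^2 .$$
Also $|\sqrt f-w(a)|\le5r$. We claim that
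$$|f'|\le C(r/\lambda)\sqrt f\quad\text{on }J_3. \tag{8}$$

If $w(a)\ge10r$, then $w(a)\le2\sqrt f$, and (8) is immediate.

Otherwise $\sqrt f\le15r$ and $|f''|\le Cr^2/\lambda^2$. For $c\in J_3$ and $0<s\le\lambda$, Taylor's theorem gives
$$0\le f(c\pm s)\le f(c)\pm sf'(c)+Cs^2r^2/\lambda^2 .$$
Thus $|f'(c)|\le f(c)/s+Csr^2/\lambda^2$. Take $s=\lambda\sqrt{f(c)}/(15r)$, or let $s\to0$ if $f(c)=0$. This proves (8).

Differentiating $\sqrt{f+\eta}$ and letting $\eta\downarrow0$ shows that $\sqrt f$ is $C_3r/\lambda$-Lipschitz on $J_3$. Here $C_3$ depends only on $m$, and not on $a$ or $C_2$. Maximizing over $a$ gives
$$D_0(\theta(c),\theta(c'))\le C_3\frac r\lambda|c-c'|\qquad(c,c'\in J_3). \tag{9}$$

*Step 3: sliding along the curve.* Set $C_2=\max\{4,2C_3\}$. Let $c$ be the midpoint of $J$, so that $[c-\lambda,c+\lambda]\subseteq J_3$. By (7), $|g'|\le2/C_2\le1/2$ on this interval. So the function $c'\mapsto F(\theta(c'))=c'+g(c')$ has derivative at least $1/2$ there.

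Its value at $c$ is $c+g(c)$, and $2|g(c)|\le\lambda$. Hence it takes the value $c$ at some $c'$ with $|c'-c|\le2|g(c)|$. The point $\theta(c')$ lies in $X$ and satisfies $F(\theta(c'))=c$. By (9),
$$D_0(\theta(c),\theta(c'))\le\frac{2C_3}{C_2}L\,|g(c)|\le L\,|F(\theta(c))-c|.$$
This contradicts the choice of $\theta(c)$ as a witness. $\square$

*The constant for semialgebraic sets.* Apart from $m$, the action set affects our constants only through the number $N$ in the preceding proof. The standard choice function in (T2) is given by a fixed first-order recipe (van den Dries, 1998, Chapter 6). The endpoints of the intervals can be taken to be the boundary points of $\mathcal B$, together with the points where smoothness or constancy of signs fails locally.

This finite set is defined by a first-order formula with real parameters. The length of the formula depends only on $d$, if each occurrence of "$a\in\mathcal A$" counts as one symbol. For a fixed number of variables, quantifier elimination produces polynomials whose number and degree are polynomial in those of the input (Basu et al., 2006, Chapters 11 and 14). Hence $N\le(2s)^{O_d(1)}$.

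In Theorem 5.3 we may take $L=O_m(C_1^2)$. Then $K$, $Q$ and $C_{\mathcal A}$ are all at most $(2s)^{O_d(1)}$. $\square$

### A.2 PROOFS OF SECTION 7

*Proof of Lemma 7.2.* Let $A_0=(0,0)$, $A_1=(1/2,\sqrt3/6)$ and $A_2=(1,0)$. These are the points $\kappa(0)$, $\kappa(1/2)$ and $\kappa(1)$.

*One scale.* Let $l_1$ and $l_2$ be the affine functions whose values at $(A_0,A_1,A_2)$ are $(-1,1,-3/2)$ and $(3/2,-1,1)$ respectively. Then $l_1(z)+l_2(z)=1/2-z_1$. Define the convex function
$$f(s)=\begin{cases}0,&s\le-1/2,\\(s+1/2)^2/2,&|s|\le1/2,\\s,&s\ge1/2,\end{cases}$$
and set
$$\phi^-(z)=\tfrac12|z|^2+f(l_1(z)),\qquad\phi^+(z)=\tfrac12|z|^2+l_1(z)+f(l_2(z)).$$
Both functions are $1$-strongly convex with Lipschitz gradients, and they agree near $A_1$. Moreover, $\phi^-=\frac12|z-A_0|^2$ near $A_0$, and $\phi^+=\frac12|z-A_2|^2$ near $A_2$.

Fix $j\ge0$. Write each of the $4^j$ copies as $\Sigma(\Gamma)$, where $\Sigma$ is a similarity of ratio $3^{-j}$. Attach $9^{-j}\phi^-\circ\Sigma^{-1}$ to the first half of the copy, and $9^{-j}\phi^+\circ\Sigma^{-1}$ to the second half. The functions attached to consecutive halves agree on a disc of radius $c3^{-j}$ about their common endpoint.

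Let $h_j(x)$ and $v_j(x)$ be the value and gradient at $x\in\Gamma$ of the attached function. These are continuous, with $|h_j|\le C9^{-j}$ and $|v_j|\le C3^{-j}$. Define $H_j$ from $h_j$ and $v_j$ as in the statement.

Let $\rho=|x-y|$. If $\rho\le c_13^{-j}$ for a small absolute $c_1$, the two-sided Hölder bound on $\kappa$ leaves two cases. Either $x$ and $y$ lie in one half, or they lie in consecutive halves and inside the disc of agreement. In both cases, one attached function supplies the values and gradients at both points. Together with the bounds on $h_j$ and $v_j$, this gives
$$H_j(x,y)\ge\rho^2/2,\qquad|v_j(x)-v_j(y)|\le C\rho\qquad\text{if }\rho\le c_13^{-j}, \tag{10}$$
$$|H_j(x,y)|\le C3^{-j}\rho,\qquad|v_j(x)-v_j(y)|\le C3^{-j}\qquad\text{if }\rho>c_13^{-j}. \tag{11}$$
For $j<0$, put $h_j(x)=|x|^2/2$ and $v_j(x)=x$. Since $\rho\le1$, both (10) and (11) still hold.

*Summing the scales.* For $\gamma\in(0,1/2]$, let
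$$h=\sum_{j\in\mathbb Z}3^{\gamma j}h_j,\qquad v=\sum_{j\in\mathbb Z}3^{\gamma j}v_j.$$
Both series converge uniformly. For $x\ne y$, let $J$ be the largest integer with $\rho\le c_13^{-J}$. By (10) and (11),
$$H(x,y)\ge\frac{\rho^2}2\sum_{j\le J}3^{\gamma j}-C\rho\sum_{j>J}3^{-(1-\gamma)j}\ge\rho^23^{\gamma J}\Big(\frac1{2(1-3^{-\gamma})}-C'\Big),$$
where $C'$ does not depend on $\gamma$. Fix $\gamma$ so small that the last factor is at least $1$. Since $3^{\gamma J}$ is comparable to $\rho^{-\gamma}$, we obtain $H(x,y)\ge c\rho^{2-\gamma}$.

Splitting the series for $v$ at the same index gives $|v(x)-v(y)|\le C\rho^{1-\gamma}$. Finally,
$$H(x,y)\le H(x,y)+H(y,x)=\langle v(x)-v(y),x-y\rangle\le C\rho^{2-\gamma}.\qquad\square$$
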